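# Learning Exact Regression Models over Lossy Factorised Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a factorised join is needed for least squares regression. A factorisation with positive weights may replace the join if it yields exactly the same cofactor matrix for every choice of single-attribute basis functions. It need not contain the same tuples.

For every fixed natural join query and every database of size $N$, such a factorisation of size $O(N^{\min(2,\mathit{fhtw})})$ exists, where $\mathit{fhtw}$ is the fractional hypertree width. For queries without self-joins we prove a dichotomy. Either the query satisfies an explicit structural condition and size $O(N)$ suffices, or size $N^{1+1/a}$ is needed up to logarithmic factors, where $a$ is the largest arity. The linear class contains all acyclic queries, and also queries of arbitrarily large width.

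We determine the worst-case exponent for several classes of queries. It is $1$ for cliques, $2-1/q$ for a clique on $q+2\ge4$ attributes with one edge removed, and $2-1/\lfloor m/2\rfloor$ for the cycle of length $m$. Lossless factorisations of that cycle need exponent $2-1/\lceil m/2\rceil$. Every rational number in $[1,2]$ occurs as an exponent. The lower bounds use no complexity assumption. They hold for all factorisations with positive weights, with caching and with different nesting structures in different branches.

## 1 Introduction

A regression model over a relational database is usually trained on the result of a join. Schleich [19] observed that the flat join result is highly redundant for this purpose. His learner **F** computes the cofactor matrix of the regression problem directly on a factorised join, whose size is $O(N^{\mathit{fhtw}(Q)})$ for a query $Q$ and a database of size $N$.

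The factorised join is still lossless, since every tuple of the join can be recovered from it. The learner never recovers a tuple. We study whether the factorised join is itself redundant for learning, and by how much.

### 1.1 Motivation and Challenges

If the features are fixed in advance, the cofactor matrix is all that has to be stored. The reason to keep the factorisation is that features change. A basis function of one attribute, such as a power, a sigmoid or an indicator, is added to a factorisation by a local change at the singletons [19, Section 3.3]. One factorisation therefore serves every model built from such functions.

We look for the smallest factorisation that serves all these models and gives exactly the same answers. Two representations are known to suffice.

- **Lossless factorisations** [18]. Their size exponent grows without bound on cyclic queries [6, 7]. Cliques are singled out in [19] as the case where factorisation does not help.
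- **Counts for all pairs of attribute values.** These are the sparse tensors used for categorical features in [1]. They can have size $\Omega(N^2)$ as soon as two attributes share no relation, even if the query is acyclic.

To improve on both, we must discard tuples while keeping the sharing that makes factorisations small. Lower bounds must in turn cover factorisations that represent a different relation from the join.

### 1.2 Contributions

Throughout, the query is a fixed natural join without self-joins, and weights are positive. Lower bounds and exponents are stated up to logarithmic factors. For single-attribute basis functions we prove the following.

1. We define a width measure that is at most $\min(2,\mathit{fhtw}(Q))$, and show that it bounds the size exponent (Theorem 3.2).
2. We give a lower bound that applies to every query and every factorisation (Theorem 3.5). It matches the upper bound for trees of cliques in which adjacent cliques overlap inside a relation (Theorem 3.6).
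3. We characterise the queries for which linear size suffices, and show a polynomial gap for all others (Theorem 3.8).
4. We find the exponent for cycles, for cliques with one edge removed, and for binary queries of bounded degree and sufficiently large treewidth (Theorem 3.10).

The table compares worst-case size exponents. Its first numerical column refers to the best lossless factorisation of any shape.

| Query | Lossless | Counts for all pairs | This paper |
|---|---|---|---|
| Clique on $m\ge 3$ attributes | $m/2$ | $1$ | $1$ |
| Triangle with dimension tables | $3/2$ | $2$ | $1$ |
| Cycle of length $m\ge4$ | $2-1/\lceil m/2\rceil$ | $2$ | $2-1/\lfloor m/2\rfloor$ |
| Clique on $q+2\ge 4$ attributes, minus an edge | $(q+1)/2$ | $2$ | $2-1/q$ |

Contributions 1 to 3 extend to basis functions of $r$ attributes. The universal bound $N^2$ then becomes $N^{2r}$, and this exponent is attained.

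These are results about size, and hence about the cost of learning further models once the representation is built. We do not claim that it can be built faster than the factorised join.

### 1.3 Outline

**Section 2** introduces weighted factorisations and the equivalence that regression requires. **Section 3** states the results and illustrates them. **Section 4** discusses related work, and **Section 5** lists what remains open. The **Appendix** contains the proofs.

## 2 Preliminaries

### 2.1 Joins and Weighted Factorisations: A Primer

A query $Q$ is a natural join of distinct relations over a set $V$ of attributes. We identify a relation with its schema where convenient. A set of attributes is *guarded* if one relation contains it. The *primal graph* $G$ has vertex set $V$, and two attributes are adjacent if they share a relation. A query is *binary* if all arities are at most two. The query of a graph has one relation per edge.

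For a database $\mathbf D$ with at most $N$ tuples we write $J=Q(\mathbf D)$, and we assume $J\neq\emptyset$. Asymptotic notation hides factors that depend on $Q$. The notation $\tilde\Omega$ also hides a fixed power of $\log N$.

The fractional edge cover number of $U\subseteq V$ is, by linear programming duality,

$$\rho^*(U)=\max\Big\{\sum_{v\in U}w_v\;:\;w\ge0,\ \sum_{v\in R\cap U}w_v\le1\text{ for every relation }R\Big\}.$$

It satisfies $|\pi_UJ|\le N^{\rho^*(U)}$ [3].

A *tree decomposition* is a tree of attribute sets, called *bags*, such that every relation lies in a bag and the bags containing any one attribute form a subtree. The intersection of two adjacent bags is a *separator*. The width $\mathit{fhtw}(Q)$ is the minimum, over tree decompositions, of the largest $\rho^*$ of a bag.

A *clique tree* is a tree decomposition whose bags are the distinct maximal cliques of $G$. One exists exactly when $G$ is *chordal*, that is, has no induced cycle of length at least four [14]. A query is *acyclic* if $G$ is chordal and every clique is guarded.

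**Definition 2.1.** A *weighted factorisation* $E$ is a rooted directed acyclic graph. Each node represents a nonnegative function on the tuples over its schema.

- A leaf is a singleton $\langle A:a\rangle$ or the empty tuple $\langle\rangle$. It gives its tuple the value one.
- A product node has two children with disjoint schemas. It represents the product of their functions.
- A union node has one or more children with a common schema, and a positive weight on each edge. It represents the weighted sum of their functions.

The function at the root is $[\![E]\!]$. The size $|E|$ is the number of nodes and edges.

A node with several parents is cached, and different branches may nest the attributes differently. The factorisations of [18, 19] are the case where all weights are one and all unions are disjoint.

Weights cost the learner nothing. The counts, weighted sums and cofactors of **F** are additive over unions, so a weight only scales the contribution of a child. Computing these quantities once per node gives the cofactor matrix of $n$ single-attribute basis functions in $O(n^2|E|)$ arithmetic operations.

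### 2.2 Cofactors and Marginals: A Primer

Let $\nu$ be a nonzero, nonnegative function of finite support on the tuples over $V$. Its *marginal* on $S\subseteq V$ is $\nu_S(s)=\sum_{t:\,t_S=s}\nu(t)$. We write $\mu$ for the indicator function of $J$, so that $\mu_S(s)$ counts the join tuples extending $s$.

An *$r$-ary basis function* is any real function of at most $r$ attributes. The cofactor of two basis functions is

$$\text{Cofactor}_\nu[\phi,\psi]=\sum_t\nu(t)\,\phi(t)\,\psi(t).$$

As in [19], the label is treated as one more column. The cofactors then determine the least squares objective at every parameter vector.

**Definition 2.2.** The function $\nu$ is *$k$-equivalent* to $J$ if $\nu_S=\mu_S$ whenever $|S|\le k$. A factorisation $E$ is $k$-equivalent to $J$ if $[\![E]\!]$ is.

**Proposition 2.3.** *The functions $\nu$ and $\mu$ have the same cofactors for all $r$-ary basis functions if and only if $\nu$ is $2r$-equivalent to $J$. If they only have the same least squares minimisers, for every choice of $r$-ary features and label, then a positive multiple of $\nu$ is $2r$-equivalent to $J$.*

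Single-attribute basis functions thus correspond to $k=2$, and lossless representation corresponds to $k=|V|$. From now on $k\ge2$ is fixed.

We say that $Q$ has *$k$-exponent* $c$ if two conditions hold. Every database of size at most $N$ has a $k$-equivalent factorisation of size $O(N^c)$, and for all large $N$ some such database requires size $\tilde\Omega(N^c)$.

## 3 Regression on Lossy Factorisations

Two observations drive the results.

The **first** is that a cofactor sees a bag of a tree decomposition only through the few places where its attributes connect to that bag. We may therefore thin each bag as long as we preserve the joint counts at those places.

The **second** is that a few attributes can hold identifiers which together determine the entire join tuple. Their marginal is then as hard to factorise as the join itself.

### 3.1 Thinning a Factorised Join

**Definition 3.1.** The *ports* of a bag $B$ in a tree decomposition are its separators and the sets $\{v\}$ for $v\in B$. A *$k$-span* is a union of at most $k$ ports of one bag. The *cofactor width* $\mathit{cfw}_k(Q)$ is the minimum, over tree decompositions of $Q$, of the largest $\rho^*$ of a $k$-span.

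Every span lies in a bag. In the decomposition with a single bag, every $k$-span has at most $k$ attributes. Hence

$$\mathit{cfw}_k(Q)\le\min\big(k,\mathit{fhtw}(Q)\big).$$

**Theorem 3.2.** *Every join result has a $k$-equivalent weighted factorisation of size $O(N^{\mathit{cfw}_k(Q)})$ that contains only tuples of the join. Its weights can be chosen as ratios of integers with $O(\log N)$ bits. If rational weights of polynomial bit length are allowed, such a factorisation can be computed in time polynomial in $N$.*

**Example 3.3.** Consider the triangle

$$\text{Visits}(C,S)\bowtie\text{Sells}(S,P)\bowtie\text{Likes}(C,P)$$

over customers, shops and products. Join it with one dimension table for each of $C$, $S$ and $P$, holding features of that entity. Take $\{C,S,P\}$ and the three dimension tables as bags.

Every port of the central bag is a single attribute, so every 2-span is guarded and $\mathit{cfw}_2=1$. There may be $\Theta(N^{3/2})$ triangles. A suitable $O(N)$ of them, reweighted and attached to the cached dimension tables, give exactly the same models for all single-attribute basis functions. □

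### 3.2 Lower Bounds over any Factorisation

Two sets of attributes *touch* if some relation meets both. The next definition adds one condition, the third, to the clique embeddings of [9, 16].

**Definition 3.4.** A *$k$-pinned embedding* in $Q$ consists of nonempty sets $X_1,\dots,X_n\subseteq V$, weights $w_1,\dots,w_n\ge0$, and a set $S$ of at most $k$ attributes, called *pins*, such that:

1. each $X_i$ is connected in $G$, and any two of the sets touch;
2. the sets that meet any one relation have total weight at most one;
3. each $X_i$ contains a pin.

Its *value* is $\sum_i w_i$.

**Theorem 3.5.** *Let $Q$ have a $k$-pinned embedding of value $c$ with pins $S$. For all large $N$ there is a database of size at most $N$ on which every weighted factorisation with support $\pi_SJ$ has size $\tilde\Omega(N^c)$. The same bound holds for every weighted factorisation that is $k$-equivalent to $J$.*

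The first statement shows that it would not help to store a separate factorisation for each marginal. Nor would it help to approximate each count within a multiplicative factor, since that preserves the support.

The upper and lower bounds meet on a class that contains all acyclic queries and all queries with a complete primal graph.

**Theorem 3.6.** *If $Q$ has a clique tree with guarded separators, then its $k$-exponent is $\mathit{cfw}_k(Q)$. This number is the largest $\rho^*$ of a $k$-span of that tree. Every rational number in $[1,k]$ is the $k$-exponent of such a query.*

For instance, on the query of the complete graph with $m$ vertices, $r$-ary basis functions have exponent $\min(r,m/2)$.

**Example 3.7.** In Example 3.3, add an attribute Price to Sells. The central bag gains the port $\{S,P\}$. Together with the port $\{C\}$ it spans the triangle, so the 2-exponent rises from $1$ to $3/2$. A price can identify a shop and a product, and the counts for Price and $C$ then list all triangles. □

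### 3.3 A Dichotomy for Linear Size

The next theorem covers all queries, whether or not their separators are guarded.

**Theorem 3.8.** *Let $Q$ have largest arity $a$.*

1. *If $Q$ has a clique tree in which every $k$-span is guarded, then every join result has a $k$-equivalent weighted factorisation of size $O(N)$.*
2. *Otherwise, for all large $N$ some database requires size $\tilde\Omega(N^{1+1/a})$.*

*The condition in (1) holds for one clique tree if and only if it holds for all of them.*

The condition takes a familiar form in two cases.

**Corollary 3.9.** *Let $k=2$.*

1. *A binary query admits linear size if and only if every biconnected component of its primal graph is a clique. All other binary queries require size $\tilde\Omega(N^{3/2})$.*
2. *Suppose that every relation has an attribute that occurs in no other relation. Then the query admits linear size if and only if it is acyclic.*

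### 3.4 Using Different Nesting Structures in Different Branches

Marginals are additive over a partition of the join. We may therefore factorise some parts without loss and thin the others. This gives the optimal exponent for the first two families below. For the third, the universal bound is already optimal.

**Theorem 3.10.**

1. *The cycle of length $m\ge3$ has 2-exponent $2-1/\lfloor m/2\rfloor$. Its lossless exponent is $2-1/\lceil m/2\rceil$.*
2. *For $q\ge2$, the complete graph on $q+2$ vertices with one edge removed has 2-exponent $2-1/q$.*
3. *For every $d$ there is a $\tau$ such that every binary query whose primal graph has maximum degree at most $d$ and treewidth at least $\tau$ has 2-exponent $2$.*

The lossless exponent in (1) is the familiar one for cycles [2, 9], and is included for comparison. Discarding tuples saves a polynomial factor on every odd cycle and on no even cycle. By (2), removing one relation from a large clique query raises the exponent from one to almost two.

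## 4 Related work

### 4.1 Representations of joins

Olteanu and Závodný [18] established the size bounds on which **F** relies. Covers of query results [11] are subsets of the join of size $O(N^{\mathit{fhtw}})$ from which the join can be rebuilt. Berkholz and Vinall-Smeeth [6, 7] prove lower bounds for factorisations of arbitrary shape, including nearly tight bounds for cliques. All of these concern lossless representations. Theorems 3.2 and 3.10 go below the lossless lower bounds while preserving every cofactor.

Our lower bound combines known tools. The encoding of cliques by connected sets is due to Marx [16] and to Fan, Koutris and Zhao [9]. Counting against rectangles goes back to Nechiporuk [17], and random graphs are used in this way in [6]. What we add is the pinning condition, which transfers these arguments to lossy representations, and the embeddings that match the upper bounds. The split into heavy and light values in Theorem 3.10 follows Alon, Yuster and Zwick [2].

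### 4.2 Small training sets

Koller and Megiddo [12] obtain small sample spaces with prescribed marginals from basic solutions of linear systems. Eisenbrand and Shmonin [8] prove an integer version of Carathéodory's theorem, which Atserias and Kolaitis [4] apply to bags of tuples. Lemma A.1 below is this argument, and the bound $O(N^k)$ for a single flat table follows directly from it. Theorem 3.2 applies it inside a junction tree [14], which retains sharing between bags.

For a fixed list of features, exact summaries are given in [15], and approximate summaries over joins in [10]. They must be rebuilt when new basis functions are introduced.

Approximating the objective is cheaper than preserving it. Sums of single-attribute functions form a space of dimension $O(N)$, so by [5] there are $O(N/\varepsilon^2)$ weighted tuples that preserve all their squared losses within a factor $1\pm\varepsilon$. Our lower bounds show that exactness can cost a further factor of almost $N$.

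## 5 Conclusions and Future Work

### 5.1 Conclusions

A factorised join can be polynomially larger than exact regression requires. With single-attribute basis functions, quadratic size always suffices. For queries without self-joins and factorisations with positive weights, linear size suffices exactly when the query has a clique tree in which any two ports of a bag lie in a common relation.

### 5.2 Future Work

We have not determined the exponent of every query. The cofactor width is not always tight, as cycles show, and we do not know whether pinned embeddings are. Our lower bounds do not cover negative weights. It is also open whether weights of $O(\log N)$ bits can be found in polynomial time, and whether a thinned factorisation can be built without first paying for the lossless one.

## Appendix: Proofs

### Proof of Proposition 2.3

If $\phi$ depends on $S$ and $\psi$ on $T$, their cofactor depends only on the marginal on $S\cup T$. Conversely, any set of at most $2r$ attributes is a disjoint union $S\cup T$ with $|S|,|T|\le r$. The cofactor of the indicators $[t_S=s]$ and $[t_T=s']$ is $\nu_{S\cup T}(s,s')$. This proves the first statement.

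For the second, regress $[t_S=s]$ on the constant one. The minimiser is $\nu_S(s)/\nu_\emptyset$, where $\nu_\emptyset$ is the total mass. If it is positive, regress $[t_T=s']$ on $[t_S=s]$ alone. The minimiser is $\nu_{S\cup T}(s,s')/\nu_S(s)$. If it is zero, then $\nu_{S\cup T}(s,s')=0$. The minimisers therefore determine $\nu_{S\cup T}/\nu_\emptyset$, and $(\mu_\emptyset/\nu_\emptyset)\,\nu$ is $2r$-equivalent to $J$. □

### Proof of Theorem 3.2

**Lemma A.1.** *Let $f$ be a nonzero function of finite support from the tuples over $B$ to the nonnegative integers. Let $U_1,\dots,U_h\subseteq B$, where $h\ge1$ is a constant, and put $d=\sum_i|\pi_{U_i}\operatorname{supp}f|$. Then some nonnegative integer function $f'$, supported on $O(d)$ tuples of $\operatorname{supp}f$, has the same marginals as $f$ on all $U_i$. A rational $f'$ with these properties can be found in polynomial time.*

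*Proof.* Among the nonnegative integer functions with these marginals and with support in $\operatorname{supp}f$, choose $f'$ with the smallest support. Let $n$ be the size of that support.

Suppose that two distinct subsets $A,A'$ of the support have indicator functions with equal marginals on all $U_i$. After removing common tuples they are disjoint. They have equal cardinality, so both are nonempty. Subtract $\min_{t\in A}f'(t)$ from $f'$ on $A$ and add it on $A'$. This preserves the marginals and shrinks the support, a contradiction.

The $2^n$ subsets therefore have distinct vectors of marginals. Each vector has $d$ nonnegative integer entries with sum at most $hn$. Thus

$$2^n\le\binom{hn+d}{d}\le\big(e\,(hn/d+1)\big)^d,$$

which bounds $n/d$ in terms of $h$.

For the rational version, the requirements are $d$ linear equations in nonnegative variables. A basic feasible solution has at most $d$ nonzero entries and can be found in polynomial time. □

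Fix a tree decomposition that attains $\mathit{cfw}_k(Q)$. Call a family of nonnegative tables $f_B$, one for each bag, *calibrated* if the marginal of $f_B$ on each separator $Z$ of $B$ is $\mu_Z$. Such a family defines

$$\nu(t)=\frac{\prod_Bf_B(t_B)}{\prod_Z\mu_Z(t_Z)}.\tag{A.1}$$

The denominator has one factor per tree edge. We set $\nu(t)=0$ if the numerator vanishes. Otherwise the denominator is positive by calibration.

Root the tree at any bag $B_0$, and let $Z(B)$ be the separator between a bag $B\ne B_0$ and its parent. Then

$$\nu(t)=f_{B_0}(t_{B_0})\prod_{B\ne B_0}\frac{f_B(t_B)}{\mu_{Z(B)}(t_{Z(B)})}.\tag{A.2}$$

By calibration, each fraction is a probability distribution for the attributes $B\setminus Z(B)$, given the value of $Z(B)$.

*The initial family.* The tables $f_B=\mu_B$ are calibrated and give $\nu=\mu$. Indeed, every relation lies on one side of each tree edge. The join tuples with a given separator value therefore form a Cartesian product across that edge. So under the uniform distribution on $J$, the attributes $B\setminus Z(B)$ are independent of all earlier bags given $Z(B)$, in any order that lists parents first. The chain rule now gives (A.2) for $\mu$.

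*Replacing one table.* Take any calibrated family, and replace one table $f_{B_0}$ by a table with the same marginals on all $k$-spans of $B_0$. The family stays calibrated, because separators are spans. We claim that $\nu_S$ is unchanged whenever $|S|\le k$.

Root the tree at $B_0$, and sum (A.2) over the tuples with $t_S=s$. A child subtree that has no attribute of $S\setminus B_0$ sums to one. Any other child subtree sums to a function of $s$ and of its separator with $B_0$. Hence

$$\nu_S(s)=\sum_u f_{B_0}(u)\,g_s(u_U),$$

where $u$ ranges over the tuples on $B_0$ and $g_s$ does not depend on $f_{B_0}$. The set $U$ is the union of $S\cap B_0$ and the separators of the child subtrees that meet $S\setminus B_0$. Each attribute of $S$ contributes at most one port, so $U$ is a $k$-span. The claim follows.

*Thinning.* Apply Lemma A.1 to each table $\mu_B$ in turn, with the $k$-spans of $B$ as the sets $U_i$. Each resulting table $f_B$ has $O(N^{\mathit{cfw}_k(Q)})$ tuples, and the final $\nu$ is $k$-equivalent to $J$. Since $\operatorname{supp}f_B\subseteq\pi_BJ$ and every relation lies in a bag, $\operatorname{supp}\nu\subseteq J$.

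*The factorisation.* For each bag $B\ne B_0$ and each $z\in\pi_{Z(B)}J$, create a union node. It has one child for each $u\in\operatorname{supp}f_B$ that extends $z$, with weight $f_B(u)/\mu_{Z(B)}(z)$. This child is the product of the singletons of $u$ on $B\setminus Z(B)$ and the union nodes that $u$ selects in the child bags. The root is built in the same way, with weights $f_{B_0}(u)$ and all singletons of $u$.

The result represents (A.2) and has size $O(\sum_B|\operatorname{supp}f_B|)$. With the integer version of the lemma, all numerators and denominators are at most $|J|=N^{O(1)}$. With the rational version, every step takes polynomial time, since $Q$ is fixed. □

### Proof of Theorem 3.5

We build a database with at most $N$ tuples per relation. Rescaling $N$ by a constant then gives the statement.

*Random graphs.* Condition 2 implies $w_i\le1$. Put $n_i=\lfloor N^{w_i}\rfloor$ and $\ell=\lceil3\log_2N\rceil$. For $i<j$, let $H_{ij}\subseteq[n_i]\times[n_j]$ contain each pair independently with probability $1/2$. Let $K$ be the set of vectors $b\in\prod_i[n_i]$ with $(b_i,b_j)\in H_{ij}$ for all $i<j$.

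Write $M=\prod_in_i$ and $\gamma=2^{-\binom n2}$. We have $|K|\le M$ and $\mathbb E|K|=\gamma M$, so $|K|\ge\gamma M/2$ with probability at least $\gamma/2$. The probability that some $H_{ij}$ contains a complete $\ell\times\ell$ subgraph is at most $n^2N^{2\ell}2^{-\ell^2}=o(1)$. For large $N$ we can thus fix graphs that contain no such subgraph and have $|K|=\Omega(N^c)$.

*The database.* For $b\in K$, let $t_b$ be the tuple that gives attribute $v$ the value $(b_i)_{i:\,v\in X_i}$. Let each relation be the projection of $\{t_b:b\in K\}$ on its schema. By condition 2, it has at most $N$ tuples.

The join contains no further tuples. In a join tuple, adjacent attributes of $X_i$ agree on coordinate $i$. Since $X_i$ is connected, this defines a single value $b_i$. Any two sets $X_i,X_j$ meet a common relation, which forces $(b_i,b_j)\in H_{ij}$. So $J=\{t_b:b\in K\}$.

By condition 3, the projection of $t_b$ on $S$ determines $b$. Hence $T=\pi_SJ$ has $\Omega(N^c)$ tuples.

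*Rectangles are thin.* Put $L=\ell^n$. We claim that if $I\times O\subseteq T$, where the schemas of $I$ and $O$ partition $S$, then $|I|\le L$ or $|O|\le L$.

Suppose that both are larger. Then some coordinate $i$ takes more than $\ell$ values in $I$, and some coordinate $j$ takes more than $\ell$ values in $O$. A coordinate that appears in both schemas is constant, because every tuple of $I$ is consistent with every tuple of $O$. So $i\ne j$. All combinations of the two sets of values occur in $T$, which gives a forbidden complete subgraph.

*Counting.* Let $E$ have support $T$. For a node $g$, let $I(g)$ be the support of its function. Let $O(g)$ be the set of tuples $o$ over the remaining attributes of $S$ such that $I(g)\times\{o\}\subseteq T$. Since weights are positive, the support of a union node is the union of its children's supports. Call $g$ *large* if $|I(g)|>L$. A large node has $|O(g)|\le L$.

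If the root is not large, then $|T|\le L$ and the bound is trivial. Otherwise, for each $t\in T$, walk down from the root through large nodes $g$ with $t\in I(g)\times O(g)$.

- At a union node $g$, choose a child $g'$ whose support contains the projection of $t$. We have $O(g)\subseteq O(g')$. If $g'$ is large, move to it. Otherwise charge $t$ to the edge from $g$ to $g'$. This edge receives at most $|I(g')|\,|O(g)|\le L^2$ tuples.
- At a product node $g$ with children $g_1,g_2$, we have $I(g_2)\times O(g)\subseteq O(g_1)$, and symmetrically. If a child is large, move to it. Otherwise charge $t$ to $g$, which receives at most $L^3$ tuples.

Leaves are not large, so every tuple is charged. Hence $|E|\ge|T|/L^3=\tilde\Omega(N^c)$.

Finally, let $E$ be $k$-equivalent to $J$. Replace each singleton of an attribute outside $S$ by $\langle\rangle$. The result has the same size and represents $[\![E]\!]_S=\mu_S$, whose support is $T$. The same bound follows. □

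### Proof of Theorem 3.6

**Lemma A.2.** *Let $U$ be the union of at most $k$ chosen ports of a bag $B$ in a clique tree. Give the attributes of $U$ nonnegative weights such that every relation and every chosen port has total weight at most one. Then $Q$ has a $k$-pinned embedding whose value is the total weight of $U$.*

*Proof.* Give each chosen port a pin. For a port $\{v\}$ the pin is $v$. For a separator $B\cap B'$, it is any attribute of $B'\setminus B$, which exists because the bags are distinct maximal cliques. Call the pins of this second kind *outer*.

Assign each $v\in U$ to one chosen port that contains it. Let $X_v$ consist of $v$ and the pin of that port, and give it the weight of $v$. Each $X_v$ lies in a clique and is therefore connected. Any two of the sets touch, since both meet the clique $B$.

It remains to check condition 2. A relation $R$ with no outer pin meets $X_v$ only if $v\in R$, so the sets it meets have weight at most one.

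Suppose that $R$ contains the outer pin of the port $P=B\cap B'$. Then $R$ lies in a bag on the $B'$ side of that tree edge. So $R\cap B\subseteq P$, and $R$ contains no other outer pin. It meets only sets $X_v$ with $v\in P$, and these have weight at most one. □

Take a clique tree with guarded separators, and a $k$-span $U$ that maximises $\rho^*$. Take weights that attain $\rho^*(U)$. Every port is guarded and so has weight at most one. Lemma A.2 and Theorem 3.5 give the lower bound $\tilde\Omega(N^{\rho^*(U)})$. Theorem 3.2 gives the upper bound $O(N^{\mathit{cfw}_k(Q)})$, and $\mathit{cfw}_k(Q)\le\rho^*(U)$ by definition. The two exponents are therefore equal.

A single relation has exponent one. Write any other rational number in $[1,k]$ as $n/h$ with $2\le h<n\le kh$. Take a set $B$ of $n$ attributes, with one relation for each subset of size $h$. Cover $B$ by $k$ such subsets $Z_1,\dots,Z_k$, and add relations $Z_i\cup\{x_i\}$ with new attributes $x_i$.

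The star with centre $B$ and leaves $Z_i\cup\{x_i\}$ is a clique tree with guarded separators. Its leaves are guarded, and $B$ is a $k$-span. No relation has more than $h$ attributes in $B$, so symmetry gives $\rho^*(B)=n/h$. □

### Proof of Theorem 3.8

**Lemma A.3.** *If $G$ has an induced cycle of length $m\ge4$, then $Q$ has a 2-pinned embedding of value $2-1/p$, where $p=\lfloor m/2\rfloor$.*

*Proof.* First let $m=2p$. Write the cycle as two paths $u_0,\dots,u_p$ and $v_0,\dots,v_p$ from $x=u_0=v_0$ to $y=u_p=v_p$. Define

$$\begin{aligned}X_i&=\{u_0,\dots,u_{i-1}\}\cup\{v_0,\dots,v_{p-i}\}&&(1\le i\le p),\\ Y_j&=\{u_j,\dots,u_p\}\cup\{v_{p+2-j},\dots,v_p\}&&(2\le j\le p).\end{aligned}$$

These $2p-1$ sets are connected. Every $X_i$ contains $x$ and every $Y_j$ contains $y$. If $j\le i$, then $X_i$ and $Y_j$ both meet the edge $u_{i-1}u_i$. If $j>i$, they both meet the edge $v_{p-i}v_{p-i+1}$. So any two of the sets touch.

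The edge $u_{e-1}u_e$ meets the $X_i$ with $i\ge e$ and the $Y_j$ with $j\le e$. The edge $v_{e-1}v_e$ meets the $X_i$ with $i\le p-e+1$ and the $Y_j$ with $j\ge p+2-e$. In both cases these are exactly $p$ sets. Since the cycle is induced, each relation meets it within a single edge. Weights $1/p$ and pins $x,y$ therefore give the embedding.

If $m=2p+1$, split $x$ into two adjacent vertices and put both into every $X_i$. The new edge meets $p$ sets, and either copy of $x$ serves as the pin. □

Part (1) of the theorem follows from Theorem 3.2, since a guarded set has $\rho^*\le1$.

If $G$ is not chordal, then $a\ge2$, and Lemma A.3 gives an embedding of value at least $3/2\ge1+1/a$.

Now take any clique tree that has an unguarded $k$-span $U$. There are two cases.

*All separators are guarded.* Choose a minimal unguarded set $W\subseteq U$. Then $2\le|W|\le a+1$. Give each attribute of $W$ weight $1/(|W|-1)$, and all other attributes weight zero. Every relation and every port is guarded, so it misses an attribute of $W$ and has weight at most one. Lemma A.2 gives value $1+1/(|W|-1)\ge1+1/a$.

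*Some separator $Z=B\cap B'$ is unguarded.* Choose $v\in B\setminus Z$, and a minimal $W\subseteq Z$ such that $W\cup\{v\}$ is unguarded. The set $W$ is nonempty. Removing one of its attributes from $W\cup\{v\}$ leaves a guarded set of size $|W|$, so $|W|\le a$. Give weight $1/|W|$ to each attribute of $W\cup\{v\}$, and zero to the others. Every relation has weight at most one, and so do the ports $Z$ and $\{v\}$. Lemma A.2 gives value $1+1/|W|\ge1+1/a$.

In every case, Theorem 3.5 gives the lower bound in (2). We have shown that any one clique tree violating the condition implies this bound. It is incompatible with (1), so all clique trees agree. □

### Proof of Corollary 3.9

(1) Consider a clique tree of a binary query. If a separator $Z$ of a bag $B$ has at least two attributes, then for $v\in B\setminus Z$ the 2-span $Z\cup\{v\}$ is unguarded. If all separators have at most one attribute, then every 2-span is a clique of size at most two, and so is guarded. A graph has a clique tree of this second kind exactly when its biconnected components are cliques. Theorem 3.8 now applies.

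(2) In an acyclic query all bags of a clique tree are guarded, and hence so are all spans.

Conversely, take a clique tree whose 2-spans are guarded, and suppose that a bag $B$ is unguarded. No attribute of $B$ occurs in only one relation, since that relation would then contain $B$. So every relation $R$ has an attribute outside $B$ and lies in another bag. It follows that $R\cap B$ lies in a port of $B$.

Let $W\subseteq B$ be a minimal unguarded set, and let $u,v\in W$ be distinct. The sets $W\setminus\{u\}$ and $W\setminus\{v\}$ are guarded, so each lies in a port. Then $W$ lies in a 2-span, a contradiction. All bags are therefore guarded, and $Q$ is acyclic. □

### Proof of Theorem 3.10

Call a value of an attribute *heavy* if it occurs for that attribute in more than $\Delta$ tuples of some relation, and *light* otherwise. There are $O(N/\Delta)$ heavy values.

We also use the construction of Theorem 3.2 without the thinning step. It gives a lossless factorisation of size $O(\sum_B|\pi_BJ|)$ for any tree decomposition.

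**(1)** Let $p=\lfloor m/2\rfloor$ and $\Delta=N^{1/p}$. Order the attributes. Partition the join tuples that contain a heavy value by their first heavy attribute and its value. Each part is the product of a singleton and the result of a path query over filtered relations, so it has a lossless factorisation of size $O(N)$. These parts have total size $O(N^2/\Delta)$.

The remaining tuples have only light values. Any two attributes are joined by a path of at most $p$ edges. The projection of the remaining tuples on those two attributes thus has at most $N\Delta^{p-1}$ elements. Lemma A.1 replaces this part by a weighted flat table with $O(N\Delta^{p-1})$ rows and the same pairwise marginals.

The union of all parts is 2-equivalent to $J$ and has size $O(N^{2-1/p})$. For $m\ge4$, the lower bound follows from Lemma A.3 and Theorem 3.5. For $m=3$, use one attribute with weight one.

For the lossless upper bound, put $p'=\lceil m/2\rceil$ and $\Delta=N^{1/p'}$. Treat the heavy parts as before. For the light part use two bags, each a path of at most $p'$ edges. The total size is $O(N^{2-1/p'})$.

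For even $m$, this matches the lower bound just proved. For $m=2p+1$, take all $m$ arcs of $p$ consecutive vertices. Any two touch, and each edge meets $p+1$ of them. With weights $1/(p+1)$ and all attributes as pins, the value is $2-1/(p+1)$.

**(2)** Let $x,y$ be the nonadjacent attributes, and let $Z=\{z_1,\dots,z_q\}$ be the others. Put $\Delta=N^{1/q}$.

Consider the join tuples in which $x$ or $y$ is heavy. Their projection on $\{x,y\}$ has $O(N^2/\Delta)$ elements, and every other pair of attributes is guarded. Lemma A.1 replaces them by $O(N^2/\Delta)$ weighted rows.

The other tuples form a join over filtered relations. Its projections on the bags $Z\cup\{x\}$ and $Z\cup\{y\}$ have at most $N\Delta^{q-1}$ elements each, and we factorise it without loss. The total size is $O(N^{2-1/q})$.

For the lower bound, take the sets $\{x,z_i\}$ with weight $1/q$ each, the set $\{y\}$ with weight $1-1/q$, and the pins $x,y$. Any two sets touch. The edges $xz_i$ and $yz_i$ meet total weight one, and the edges $z_iz_j$ meet weight $2/q\le1$. The value is $2-1/q$.

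**(3)** The upper bound is Theorem 3.2.

Let $H$ consist of a clique on $z_1,z_2,z_3,z_4$, a vertex $x$ adjacent to $z_1,z_2$, and a vertex $y$ adjacent to $z_3,z_4$. Take the sets $\{x,z_1\}$, $\{x,z_2\}$, $\{y,z_3\}$, $\{y,z_4\}$ with weights $1/2$. Any two touch, and every edge meets exactly two of them. With pins $x,y$, they form an embedding of value two.

Korhonen [13] proves that for all $d$ and $g$, every graph of maximum degree at most $d$ and sufficiently large treewidth has the $g\times g$ grid as an induced minor. The graph $H$ is planar, and every planar graph is an induced minor of a sufficiently large grid. For a suitable $\tau$, therefore, $G$ contains disjoint connected sets $C_h$, one for each vertex $h$ of $H$, such that $C_h$ and $C_{h'}$ are adjacent exactly when $h$ and $h'$ are.

Replace each vertex $h$ in the embedding by $C_h$, and choose one pin in $C_x$ and one in $C_y$. The sets remain connected and still touch. A relation of arity at most two meets at most two of the sets $C_h$, and if it meets two, they correspond to an edge of $H$. Condition 2 is thus preserved, and Theorem 3.5 gives the lower bound $\tilde\Omega(N^2)$. □
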